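# A Coupling Proof of the Generalization Bound for Extreme Multi-class Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised contrastive learning builds its training tuples from a single labeled sample, so the tuples are dependent. Hieu and Ledent (2026) proved that a debiased estimator of the contrastive risk nevertheless concentrates uniformly, with leading rate $\sqrt{k/N}$ for $N$ labeled points and $k$ negatives per tuple. We give a short proof of their theorem. We show that, up to a deterministic error, each component of the estimator is the conditional expectation of an average over *exactly i.i.d.* tuples. Jensen's inequality then transfers the textbook i.i.d. bound. The argument handles their natural and auxiliary estimators together, recovers their explicit constants, and removes their $\sqrt{R/N}$ term, where $R$ is the number of classes. A variant shows that the older class-wise estimator also attains the leading rate $\sqrt{k/N}$.

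## 1. Introduction

A contrastive loss compares an anchor with one positive and $k$ negatives. When the training tuples are i.i.d., generalization follows from standard Rademacher bounds (Arora et al., 2019; Lei et al., 2023). In supervised Contrastive Representation Learning (CRL), the tuples are instead assembled from $N$ labeled points, and the positive must have the anchor's label. This constraint obstructs the usual treatment of U-statistics: if a shuffled sample is cut into blocks of length $k+2$, most blocks are not valid tuples.

Hieu and Ledent (2026), cited below as [HL26], overcame this obstacle for a debiased estimator (their Theorem 4.5, with constants in Theorem G.5). They analyze an auxiliary estimator through a chain of intermediate risks, and compare it with the natural estimator through hypergeometric probabilities. They then control the estimated collision probability by a matrix Bernstein inequality and a case analysis.

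We cut blocks only for the anchors and negatives, and let each anchor take its positive from the unused points. If its class has run out, it takes a fresh *ghost* point. The resulting tuples are exactly i.i.d. with the population law, so no intermediate risk appears. Whatever the sample, only $O(R)$ tuples need a ghost on average. By symmetry, averaging the others over the shuffle nearly reproduces the estimator.

## 2. Related Work

**Concentration of U-Statistics:** Hoeffding (1963, Section 5) wrote a U-statistic as an average of i.i.d. means and applied Jensen's inequality. Clémençon et al. (2008) used this for suprema in learning theory. Our proof extends the representation to label-constrained tuples.

**Generalization with Independent Tuples:** This setting was studied by Arora et al. (2019) and Lei et al. (2023), and more recently by Whiteley (2026). Their positives are supplied with the anchors, so the matching problem does not arise.

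**Generalization in Supervised CRL:** Hieu and Ledent (2025) applied Hoeffding's method one class at a time. The closest work is [HL26], which applies it across classes, to tuples that are independent given the class counts. We reuse the following ideas from that paper, with full proofs:

- symmetry under label-preserving permutations (Lemma D.5);
- a reference tuple whose positive is drawn last (Proposition I.2);
- the bound on the derivative of $x(1-x)^k$ (Proposition F.1);
- the control of $(1-\widehat\rho_r)^k$ and the treatment of a majority class (Proposition F.4).

**Other Borrowed Devices:** Reading a separate i.i.d. stream for each class is the "stack of rewards" device of bandit theory (Lattimore and Szepesvári, 2020). Lemma A.2 uses a weak form of the mean–variance shortage bound of Scarf (1958). The reversal in Appendix E is the folklore "next card" argument.

## 3. Preliminaries

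### 3.1 Definitions and Notations

The sample $S=((X_i,Y_i))_{i\le N}$ is i.i.d. A label equals $r\in[R]$ with probability $\rho_r$, and an input with label $r$ has law $\mathcal D_r$ on $\mathcal X$. Let $\bar{\mathcal D}=\sum_r\rho_r\mathcal D_r$, let $N_r$ be the size of class $r$ in $S$, and let $\widehat\rho_r=N_r/N$. The collision probability $\tau$ and its estimate $\widehat\tau$ are defined by
$$q=1-\tau=\sum_r\rho_r(1-\rho_r)^k,\qquad \widehat q=1-\widehat\tau=\sum_r\widehat\rho_r(1-\widehat\rho_r)^k .$$
We assume $q>0$, so that $R\ge2$. We put $v=\sum_r\rho_r(1-\rho_r)\in[q,1]$.

Let $\mathcal H$ be any class of functions $\mathcal X^{k+2}\to[0,\mathcal B]$. In CRL it consists of the tuple losses $\ell_{\phi,f}$, $f\in\mathcal F$. We write $\|F\|_{\mathcal H}=\sup_{h\in\mathcal H}|F(h)|$ and assume that such suprema are measurable.

**Definition 3.1 (Risks).** For $s\in\{1,2\}$, let
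$$P_s=\sum_r\rho_r\,\mathcal D_r^{\otimes(s+1)}\otimes\bar{\mathcal D}^{\otimes(k+1-s)},\qquad \mathrm L_s(h)=\mathbb E_{P_s}h .$$
Such a tuple consists of an *anchor*, $s$ *companions* from the anchor's class, and $k+1-s$ *free points*. The debiased risk is $\widetilde{\mathrm L}_\phi=(\mathrm L_1-\tau\mathrm L_2)/q$.

An index tuple $t=(a,b,c)\in[N]\times[N]^s\times[N]^{k+1-s}$ is *valid* if its entries are distinct and all entries of $b$ have label $Y_a$. Its *frame* is $(a,c)$, and $X_t$ denotes the corresponding tuple of inputs.

**Definition 3.2 (Estimators).**

- The *natural* estimator $U_s(h)$ is the sum over $r$ of $\widehat\rho_r$ times the average of $h(X_t)$ over valid $t$ with $Y_a=r$. Empty averages are zero.
- The *auxiliary* estimator $\bar U_s(h)$ is the mean of $h(X_t)$ for the following random $t$. Let $M=\lfloor N/(k+2)\rfloor$. Draw a uniform set $K\subset[N]$ of size $(s+1)M$, with class counts $n_r$. Draw $r$ with probability proportional to $\lfloor n_r/(s+1)\rfloor$. Then draw $(a,b)$ from class $r$ in $K$, and $c$ from $[N]\setminus K$, uniformly without replacement.

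The debiased estimators are
$$U_N=(U_1-\widehat\tau U_2)/\widehat q,\qquad \bar U_N=(\bar U_1-\widehat\tau\bar U_2)/\widehat q .$$

These are the objects of [HL26], whose subscripts $\Omega,\Lambda$ are our $s=1,2$. As in that paper, statements about auxiliary estimators presuppose $3M>2R$, which makes them well defined. This holds when $N\ge9Rk$.

**Notations:** Throughout, $\Delta\in(0,1)$ and $\lambda=\ln(6/\Delta)$. For i.i.d. tuples $T_j\sim P$ and independent uniform signs $\sigma_j$, let
$$\mathfrak R_m(P)=\mathbb E\sup_{h\in\mathcal H}\Big|\frac1m\sum_{j=1}^m\sigma_jh(T_j)\Big| .$$
With $\mathcal N$ denoting covering numbers, the worst-case entropy integral is
$$\mathfrak C_N=\sup_{T\in(\mathcal X^{k+2})^N}\int_{1/N}^{\mathcal B}\sqrt{\ln 2\mathcal N(\mathcal H,\varepsilon,\mathrm L_2(T))}\,d\varepsilon .$$
Like those of [HL26], our $O$-bounds absorb a term of order $1/N$ caused by the lower limit of this integral. For $\mathcal B\ge1$ all hidden constants are absolute.

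### 3.2 Contributions

(i) We prove the main theorem of [HL26], for both estimators, from one coupling and classical inequalities (Appendices A–D). Table 1 compares the two proofs.

(ii) The proof needs no assumption $R\ge k$ and removes the $\sqrt{R/N}$ term. It also implies the version with explicit constants (Remark D.3).

(iii) As a by-product, we strengthen the bound of [HL26] for the class-wise estimator (Appendix E).

*Table 1. The two proofs, task by task.*

| Task | [HL26] | This work |
|---|---|---|
| Concentration of the components | Intermediate risks, concentration of class weights, conditional symmetrization (App. E) | Coupling with i.i.d. tuples (App. A), then Jensen |
| Passing between estimators | Hypergeometric ratios, split by class size and collision count (App. D) | One symmetry lemma (App. B) |
| Collision probability | Matrix Bernstein and three cases (App. F) | One scalar lemma (App. C) |

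## 4. Main Results

### 4.1 The Debiased Estimators

Theorem 4.5 of [HL26] assumes $R\ge k$ and
$$N\ge\max\big\{164k^2\ln(24R/\Delta)+100q^{-1}\ln(12/\Delta),\ 9Rk\big\}.$$
It states that, with probability at least $1-\Delta$,
$$\|\bar U_N-\widetilde{\mathrm L}_\phi\|_{\mathcal H}\le O\left(\frac{\mathfrak C_N}{q}\sqrt{\frac kN}+\frac{\mathcal B}{q^2}\sqrt{\frac{R\ln(R/\Delta)}N}+\frac{\mathcal BRk}{Nq}\right).\tag{1}$$
Their Remark B.1 extends this to $U_N$. We prove the following.

**Theorem 4.1 (cf. Theorem D.2).** *Suppose that*
$$N\ge\max\{8k^2\ln(6R/\Delta),\ 16\lambda/q\}.\tag{2}$$
*Then, with probability at least $1-\Delta$, both $W=U_N$ and $W=\bar U_N$ satisfy*
$$\|W-\widetilde{\mathrm L}_\phi\|_{\mathcal H}\le O\left(\frac{\mathfrak C_N}{q}\sqrt{\frac kN}+\mathcal B\Big(\frac{\sqrt k}q+\frac1{q^2}\Big)\sqrt{\frac\lambda N}+\frac{\mathcal BRk}{Nq}\right).$$

The sample size assumed in [HL26] satisfies (2). Moreover, $\lambda=O(\ln(R/\Delta))$, and $\sqrt k/q+1/q^2\le2\sqrt R/q^2$ when $R\ge k$. Hence Theorem 4.1 implies (1).

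### 4.2 The Class-wise Estimator

Let $\bar{\mathcal D}_r$ be the law of an input given that its label is not $r$. The collision-free risk $\mathrm L_\phi(h)$ is the mean of $h$ under
$$P_0=\sum_r\rho_r\,\mathcal D_r^{\otimes2}\otimes\bar{\mathcal D}_r^{\otimes k}.$$
The class-wise estimator $U_N^{\rm hl}$ of Hieu and Ledent (2025) is defined like $U_1$, except that it averages only over tuples in which no entry of $c$ has label $Y_a$.

**Theorem 4.2 (cf. Appendix E).** *If $\rho_r\le1/2$ for all $r$, then with probability at least $1-\Delta$,*
$$\|U^{\rm hl}_N-\mathrm L_\phi\|_{\mathcal H}\le O\left(\mathfrak C_N\sqrt{\frac kN}+\mathcal B\sqrt{\frac{k\lambda}N}+\frac{\mathcal BR}N\right).$$

Theorem 4.1 of [HL26] has leading term $\mathfrak C_N\sqrt{\max(k,R)/N}$ for this estimator. Theorem 4.2 shows that debiasing is not needed to obtain the faster rate.

## 5. Conclusion

A labeled sample contains order $N/k$ i.i.d. contrastive tuples, apart from an expected shortage of $O(R)$ points. The estimators above are close to conditional expectations of the average over those tuples, and this accounts for their rate. We have not revisited the variants of (1) in Theorems G.3–G.4 of [HL26], or the reweighted estimator in its Theorem I.4.

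## Impact Statement

This work simplifies a mathematical argument and introduces no new learning method.

---

## A. Coupling with Independent Tuples

The only outside results used in the proofs are the classical inequalities (F1)–(F4), stated in Appendix F.

### A.1 Construction

Fix $s\in\{1,2\}$ and an integer $m\ge1$ with *slack* $g=N-m(k+2)>0$.

1. Shuffle $S$ by an independent uniform permutation $\pi$. Append an infinite sequence of fresh i.i.d. labeled points, called *ghosts*.
2. Cut the first $m(k+2-s)$ points into $m$ consecutive frames, each consisting of an anchor and $k+1-s$ free points. The rest of the sequence is the *pool*. It holds $sm+g$ sample points, followed by the ghosts.
3. For $j=1,\dots,m$, give anchor $j$ the first $s$ unused pool points of its class as companions. Call the resulting tuple $T_j$.

### A.2 Properties

**Lemma A.1.** *The tuples $T_1,\dots,T_m$ are i.i.d. with law $P_s$.*

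*Proof.* The extended sequence is i.i.d., so the frames are i.i.d. and independent of the pool. Splitting the pool by label gives independent infinite i.i.d. sequences with laws $\mathcal D_r$, one for each class of positive probability. Given the frames, the companions are distinct, predetermined entries of these sequences. They are therefore independent draws from the classes of their anchors. ∎

**Lemma A.2 (Shortage).** *Fix $S$. Let $I,J\subset[N]$ be disjoint sets of positions with $|J|=s|I|+g$, where $g>0$. Let $I_r,J_r$ count the points of class $r$ that the shuffle places in $I,J$. Then*
$$\mathbb E_\pi\sum_r(sI_r-J_r)_+\le\frac R4\Big(1+\frac{s(s+1)|I|}g\Big).$$

*Proof.* Fix a class with $N_r\ge1$. Give each position the value $s$ on $I$, $-1$ on $J$, and $0$ elsewhere. Then $Z=sI_r-J_r$ is a sum of $N_r$ of these values, drawn without replacement. Its mean is $-\mu$, where $\mu=g\widehat\rho_r$. The draws are nonpositively correlated, so
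$$\operatorname{Var}Z\le\widehat\rho_r(s^2|I|+|J|)=\widehat\rho_r\big(g+s(s+1)|I|\big).$$
Since $z_+\le(z+\mu)^2/(4\mu)$ for all real $z$, we have $\mathbb EZ_+\le\operatorname{Var}Z/(4\mu)$. The factor $\widehat\rho_r$ cancels, and we sum over $r$. ∎

Let $j^*$ be uniform on $[m]$ and independent of everything else. Take $I$ to be the anchor positions and $J$ the positions of the sample points in the pool. Then $\sum_r(sI_r-J_r)_+$ is the number of ghosts used. Hence, for every $S$,
$$\mathbb P(T_{j^*}\text{ contains a ghost}\mid S)\le\frac R{4m}+\frac{s(s+1)R}{4g}.\tag{3}$$

## B. Bridging the Estimators and the Independent Tuples

In this appendix $S$ is fixed. A *sampler* outputs a random tuple $T$. It either selects a valid $t$, with probability $p(t)$, and outputs $X_t$, or it *fails* and outputs anything. We allow a null output, on which every $h$ is zero. The sampler is *symmetric* if $p$ is invariant under the label-preserving permutations of $[N]$.

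Given a law $u$ on frames, the *reference sampler* draws $(a,c)$ from $u$ and completes it with a uniformly chosen valid $b$. If there is no such $b$, its output is null. Let $V_u(h)$ be the mean of $h$ under this sampler.

**Lemma B.1 (Symmetry).** *Let $\alpha,\beta\ge0$. Suppose that a symmetric sampler fails with probability at most $\beta$, and that*
$$(1-\alpha)\sum_bp(a,b,c)\le u(a,c)\quad\text{for every frame }(a,c).$$
*Then $|\mathbb Eh(T)-V_u(h)|\le\mathcal B(\alpha+\beta)$ for all $h\in\mathcal H$.*

*Proof.* We may assume $\alpha\le1$. Any valid completion of a frame is mapped to any other by a label-preserving permutation that fixes the frame. So $p(a,b,c)$ does not depend on $b$, and the reference sampler selects each $t$ with probability at least $(1-\alpha)p(t)$. Both output laws thus dominate a common measure of mass at least $1-\alpha-\beta$. Their total variation distance is at most $\alpha+\beta$. ∎

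**Proposition B.2.** *For every $S$, every $h\in\mathcal H$ and $W_s\in\{U_s,\bar U_s\}$,*
$$\left|W_s(h)-\mathbb E\Big[\frac1m\sum_{j=1}^mh(T_j)\,\Big|\,S\Big]\right|\le\mathcal B\Big(\frac{5R}{4m}+\frac{s(s+1)R}{4g}\Big).$$

*Proof.* Let $u$ be uniform on lists of $k+2-s$ distinct indices. We apply Lemma B.1 to three samplers. Each is symmetric, because it uses only labels and uniform choices.

*The coupling.* Output $T_{j^*}$, and declare failure if it contains a ghost. Its frame has law $u$, so $\alpha=0$. We take $\beta$ from (3).

*The natural estimator.* Draw $a$ uniformly. If its class has at most $s$ points, fail with null output; thus $\beta=2R/N$ suffices. Otherwise draw $b$ and then $c$ uniformly among valid choices. The list $c$ is a uniform list of distinct indices from $[N]\setminus\{a\}$, conditioned to avoid $b$. That event has probability at least
$$1-\frac{s(k+1-s)}{N-1}\ge1-\frac{2k}N,$$
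so $\alpha=2k/N$ suffices. Since $R\ge2$, we get $\alpha+\beta\le R(k+2)/N\le R/m$.

*The auxiliary estimator.* The sampler in Definition 3.2 never fails. Given $K$, it picks a given $a\in K$ of class $r$ with probability
$$\frac1{n_r}\cdot\frac{\lfloor n_r/(s+1)\rfloor}{\sum_{r'}\lfloor n_{r'}/(s+1)\rfloor}\le\frac1{|K|-sR}.$$
If $a$ were uniform in $K$, the frame would have law $u$. Hence $\alpha=sR/|K|\le R/m$ suffices.

The triangle inequality through $V_u(h)$ finishes the proof. ∎

## C. Concentration of the Collision Probability Estimator

**Lemma C.1.** *Under (2), with probability at least $1-2\Delta/3$,*
$$|\widehat q-q|\le3\sqrt{v\lambda/N}\qquad\text{and}\qquad\widehat q\ge q/8 .$$

*Proof.* **Additive bound.** Write $\widehat q=\sum_r\psi(\widehat\rho_r)$ with $\psi(x)=x(1-x)^k$. Then
$$\psi'=(1-x)^k-kx(1-x)^{k-1},\qquad\psi''=k\big[(k-1)x(1-x)^{k-2}-2(1-x)^{k-1}\big].$$
Binomial probabilities lie in $[0,1]$, so $|\psi'|\le1$ and $|\psi''|\le2k$ on $[0,1]$. Taylor's formula gives
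$$|\mathbb E\widehat q-q|\le k\sum_r\operatorname{Var}\widehat\rho_r=kv/N .$$

Changing one label changes $\widehat q$ by at most $2/N$, and two independent labels differ with probability $v$. So the Doob martingale of $\widehat q$ has increments bounded by $2/N$, each with conditional variance at most $\frac12v(2/N)^2$. By (F3), except with probability $\Delta/3$,
$$|\widehat q-q|\le\frac{kv}N+2\sqrt{\frac{v\lambda}N}+\frac{4\lambda}{3N}\le\Big(\frac1{\sqrt8}+2+\frac13\Big)\sqrt{\frac{v\lambda}N}.$$
The last step uses $N\ge8k^2$ and $\lambda/N\le q/16\le v/16$.

**Lower bound.** Let $\xi=\sum_{r:\rho_r\le1/2}\widehat\rho_r(1-\rho_r)^k$, which is an average of $N$ i.i.d. variables in $[0,1]$. If some class has mass $\rho_*>1/2$, the other classes contribute at least $(1-\rho_*)\rho_*^k\ge\rho_*(1-\rho_*)^k$ to $q$. Thus $\mathbb E\xi\ge q/2$ in all cases.

By (F1), except with probability $e^{-Nq/16}+Re^{-N/(8k^2)}\le\Delta/3$, we have $\xi\ge q/4$ and $\widehat\rho_r\le\rho_r+1/(4k)$ for all $r$. For $\rho_r\le1/2$, the latter gives
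$$(1-\widehat\rho_r)^k\ge\Big(1-\frac1{2k}\Big)^k(1-\rho_r)^k\ge\frac12(1-\rho_r)^k .$$
Hence $\widehat q\ge\xi/2\ge q/8$. ∎

## D. Proof of the Main Result

**Lemma D.1.** *Let $T_1,\dots,T_m$ be i.i.d. with law $P$, coupled with $S$ in any way. With probability at least $1-\Delta/6$,*
$$\sup_{h\in\mathcal H}\left|\mathbb E\Big[\frac1m\sum_jh(T_j)\,\Big|\,S\Big]-\mathbb E_Ph\right|\le2\mathfrak R_m(P)+\mathcal B\sqrt{\frac\lambda{2m}} .$$

*Proof.* Let $\Phi=\sup_h|\frac1m\sum_jh(T_j)-\mathbb E_Ph|$. The left side is at most $\mathbb E[\Phi\mid S]$. By Jensen's inequality and (F2), for $\theta>0$,
$$\mathbb Ee^{\theta\mathbb E[\Phi\mid S]}\le\mathbb Ee^{\theta\Phi}\le\exp\big(2\theta\mathfrak R_m(P)+\theta^2\mathcal B^2/(8m)\big).$$
Apply Markov's inequality with $\theta=\sqrt{8m\lambda}/\mathcal B$. ∎

**Theorem D.2 (cf. Theorem 4.1).** *Assume (2), and fix an integer $m\ge1$ with $g=N-m(k+2)>0$. With probability at least $1-\Delta$, both $W=U_N$ and $W=\bar U_N$ satisfy*
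$$\|W-\widetilde{\mathrm L}_\phi\|_{\mathcal H}\le\frac{2\mathfrak R_m(P_1)+2\tau\mathfrak R_m(P_2)}q+\frac{\mathcal B}q\left[\sqrt{\frac{2\lambda}m}+\frac{5R}{2m}+\frac{2R}g\right]+\frac{24\mathcal B}{q^2}\sqrt{\frac{v\lambda}N}.\tag{4}$$

*Proof.* Let $W_1,W_2$ be the two components of $W$. Then
$$W-\widetilde{\mathrm L}_\phi=\frac{(W_1-\mathrm L_1)-\tau(W_2-\mathrm L_2)}q+(W_1-W_2)\,\frac{q-\widehat q}{q\,\widehat q}.$$
Bound $\|W_s-\mathrm L_s\|_{\mathcal H}$ for $s=1,2$ by Proposition B.2 and Lemmas A.1 and D.1. This gives the first two terms of (4), except with probability $\Delta/3$. Since $|W_1-W_2|\le\mathcal B$, Lemma C.1 gives the last term. ∎

*Proof of Theorem 4.1.* Take $m=\lfloor N/(k+3)\rfloor$ in (4), so that $g\ge m\ge N/(8k)$. It remains to check that, for every $P$ and $m\le N$,
$$\mathfrak R_m(P)\le O\big(1/N+\mathfrak C_N/\sqrt m\big).\tag{5}$$
Given a list $T$ of $m$ tuples, form a list $T'$ of length $N$ that repeats each entry at least $\lfloor N/m\rfloor\ge N/(2m)$ times. Then $\|\cdot\|_{\mathrm L_2(T)}\le\sqrt2\,\|\cdot\|_{\mathrm L_2(T')}$. Now (F4) with $\eta=\sqrt2/N$ gives (5). ∎

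This completes the proof of the main theorem. The next remark serves only to compare constants.

**Remark D.3 (The explicit constants of [HL26]).** Their Theorem G.5 assumes $3M>2R$ and $N\ge164k^2\ln(24R/\Delta)+100q^{-1}\ln(12/\Delta)$. These imply (2), $M\ge200$ and $R\le N/2$. Term by term, its right side is at least
$$\frac{2\mathfrak R_1^*+2\tau\mathfrak R_2^*}q+\frac{\mathcal B}q\left[10\sqrt{\frac\lambda M}+\frac{7R}M+6.4\sqrt{\frac{R-1}N}\right]+\frac{32\mathcal B}{q^2}\sqrt{\frac{v\lambda}N}.\tag{6}$$
Here $\mathfrak R_s^*$ is the expected Rademacher complexity of independent tuples of which $\lfloor n_r/(s+1)\rfloor$ are anchored in class $r$, maximized over counts with $\sum_rn_r=(s+1)M$. Conditioning on the anchors' labels shows that $\mathfrak R_M(P_s)\le\mathfrak R_s^*$.

Apply (4) with $m=M-d$, where $d=\lceil\frac M2\sqrt{R/N}\rceil$. Then $m\ge M/2$ and $g\ge d(k+2)\ge0.49\sqrt{RN}$. By Jensen's inequality $m\mathfrak R_m$ is nondecreasing in $m$. Since $\mathfrak R_m\le\mathcal B$, it follows that $\mathfrak R_m(P_s)\le\mathfrak R_s^*+\mathcal Bd/M$. After this substitution, the bracket in (4) is at most
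$$\frac{4d}M+2\sqrt{\frac\lambda M}+\frac{5R}M+4.1\sqrt{\frac RN}\ \le\ 2\sqrt{\frac\lambda M}+\frac{7R}M+6.1\sqrt{\frac RN}.$$
Finally, $\sqrt{R/N}\le\sqrt{(R-1)/N}+\sqrt{\lambda/M}$. So the right side of (4) is at most (6), and Theorem G.5 follows with its stated constants.

## E. Refined Analysis of the Class-wise Estimator

*Proof of Theorem 4.2.* We may assume $N\ge78k\lambda$, since otherwise the trivial bound $\mathcal B$ suffices. Put $n=\lfloor N/6\rfloor$ and $m=\lfloor n/(13k)\rfloor\ge1$. Both $n$ and $mk$ are of order $N$.

Let $r_0$ be the first class at which the cumulative mass exceeds $1/2$. The groups $\{r<r_0\}$, $\{r_0\}$ and $\{r>r_0\}$ each have mass at most $1/2$. By (F1), the event $\mathcal E=\{\max_r\widehat\rho_r\le2/3\}$ fails with probability at most $3e^{-N/18}\le\Delta/2$.

**Construction.** Shuffle $S$ and take the first $m$ points as anchors. Form a stream from positions $m+1,\dots,n$, followed by ghosts. Each anchor in turn reads on through this stream, discarding points of its own class, until it has $k$ negatives. Companions are assigned as in Appendix A, with $s=1$. The pool consists of positions $n+1,\dots,N$, followed by a second, independent ghost sequence.

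By rejection sampling and the proof of Lemma A.1, the tuples are i.i.d. with law $P_0$. Now fix $S\in\mathcal E$. Consider the symmetric sampler that outputs $T_{j^*}$ and fails if that tuple contains a ghost.

**Failure probability.** Given the past, each sample point read from the stream is kept with probability at least $(N/3-n)/N\ge1/6$. The stream contains at least $12mk$ sample points. So a ghost negative is needed with probability at most
$$\mathbb P\big(\mathrm{Bin}(12mk,1/6)<mk\big)\le e^{-mk/4}=O(1/N).$$

For the companions, imagine serving all of positions $1,\dots,n$ in order. Position $j$ receives a ghost exactly when its class occurs more often in positions $1,\dots,j$ than in positions $n+1,\dots,N$. Swapping positions $j$ and $j+1$ shows that the probability of this is nondecreasing in $j$. By Lemma A.2 with $|I|=n$ and $g=N-2n\ge4n$, these $n$ probabilities sum to at most $R$. Their average over $j\le m$ is therefore at most $R/n$. Altogether, $\beta=O(R/N)$.

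**Law of the frame.** Let $u$ draw a uniform anchor and a uniform list of $k$ distinct indices outside its class. Then $V_u=U_N^{\rm hl}$.

Fix $j$, and let $\kappa\in[m,n]$ be the last position of $S$ consumed before anchor $j$ starts reading. This is a stopping time, so reversing positions $\kappa+1,\dots,N$ preserves the uniform law of the shuffle. Suppose frame $j$ has no ghost and equals $(a,c)$. After the reversal, position $j$ holds $a$, and $c$ lists the first $k$ indices outside its class met when reading backward from position $N$. This event has probability $u(a,c)$. Hence Lemma B.1 applies with $\alpha=0$.

On $\mathcal E$ we therefore have, for all $h\in\mathcal H$,
$$\left|U_N^{\rm hl}(h)-\mathbb E\Big[\frac1m\sum_jh(T_j)\,\Big|\,S\Big]\right|\le O(\mathcal BR/N).$$
Lemma D.1 and (5) complete the proof. ∎

## F. Classical Inequalities

**(F1) Hoeffding and Chernoff bounds** (Hoeffding, 1963; Boucheron et al., 2013). If $\xi$ is an average of $n$ independent variables in $[0,1]$ and $x>0$, then
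$$\mathbb P(\xi\ge\mathbb E\xi+x)\le e^{-2nx^2},\qquad\mathbb P(\xi\le\tfrac12\mathbb E\xi)\le e^{-n\mathbb E\xi/8}.$$

**(F2) Symmetrization and bounded differences** (McDiarmid, 1989; Boucheron et al., 2013). For i.i.d. $T_1,\dots,T_m\sim P$, the variable $\Phi=\sup_{h\in\mathcal H}|\frac1m\sum_jh(T_j)-\mathbb E_Ph|$ satisfies
$$\mathbb E\Phi\le2\mathfrak R_m(P),\qquad\mathbb Ee^{\theta(\Phi-\mathbb E\Phi)}\le e^{\theta^2\mathcal B^2/(8m)}\quad(\theta>0).$$

**(F3) Bernstein's inequality for martingales** (Freedman, 1975, Theorem 1.6). Suppose that martingale differences satisfy $|D_i|\le c$ and that their conditional variances sum to at most $\sigma^2$. Then, for $x>0$,
$$\mathbb P\Big(\Big|\sum_iD_i\Big|>\sigma\sqrt{2x}+\tfrac23cx\Big)\le2e^{-x}.$$

**(F4) Dudley's entropy integral** (in the truncated form of Srebro et al., 2010, applied to $\mathcal H\cup-\mathcal H$). For any list $T=(t_1,\dots,t_m)$ of tuples and $0<\eta\le\mathcal B$,
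$$\mathbb E_\sigma\sup_{h\in\mathcal H}\Big|\frac1m\sum_j\sigma_jh(t_j)\Big|\le4\eta+\frac{12}{\sqrt m}\int_\eta^{\mathcal B}\sqrt{\ln2\mathcal N(\mathcal H,\varepsilon,\mathrm L_2(T))}\,d\varepsilon .$$
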